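# The Exact Stability Range of Discounted Error Feedback with Top-k in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted error feedback (DEFD-PSGD) multiplies each node's compression residual by a factor $\gamma\in[0,1]$ before reusing it. It was introduced to prevent divergence under Top-$k$ sparsification, but its existing analysis covers only unbiased compressors. We determine exactly when the method is stable with Top-$k$, meaning that disagreement and residuals are bounded in energy by the gradients, for every gradient sequence.

Let the mixing matrix be symmetric and doubly stochastic, with a spectral gap and smallest eigenvalue $\lambda_n$. If $k$ divides the dimension $d$, stability holds if and only if
$$(1-\lambda_n)\,(1+\gamma+\dots+\gamma^{d/k-1})<2 .$$
Inside this range we prove nonconvex convergence bounds for small learning rates, assuming smooth local losses that are bounded below, bounded variance and bounded gradient divergence. The bounds give linear speedup for $\gamma=1$ and contain an unavoidable noise floor for $\gamma<1$. Outside the range we construct noisy quadratic problems on which the local models diverge exponentially with positive probability. No analysis using only the relative compression error can reach this range.

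## 1 Introduction

In decentralized learning, nodes train a common model by exchanging updates with their neighbors. Top-$k$ sparsification saves bandwidth by transmitting only the $k$ largest of the $d$ entries of an update. Error feedback stores the other entries for later rounds. Anonymous (n.d.) observed that this combination can diverge, and proposed DEFD-PSGD, which discounts the stored residual by a factor $\gamma$.

**General Challenges.** The convergence theorem for DEFD-PSGD assumes an unbiased compressor, so it does not cover Top-$k$. The usual remedy is to describe Top-$k$ by the inequality $|b-\mathcal C(b)|^2\le\beta|b|^2$, with $\beta=1-k/d$. This discards an essential property: a transmitted coordinate has its residual reset to zero.

**Motivating Example.** Take a ring of 20 nodes with weights $(1/4,1/2,1/4)$ and Top-10% compression, so that $\beta=0.9$. The condition of Anonymous (n.d., Corollary 1) requires $\beta<0.001$. There is a compressor with $\beta=0.9$ that is unstable for every $\gamma\ge0.03$. Yet we show that Top-10% is stable precisely when $\gamma+\dots+\gamma^9<1$, which is roughly $\gamma<0.5005$. The same range holds on every even ring with these weights.

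This leads to the question we study:

*For which networks, discounts and sparsity levels is error feedback stable with Top-$k$ itself?*

There are two difficulties. Different nodes transmit a given coordinate at different times, so the dynamics cannot be diagonalized. Moreover, Top-$k$ can postpone a coordinate indefinitely, so bounded-delay arguments do not apply.

**Our Contributions.**

1. For symmetric doubly stochastic mixing with a spectral gap and $k\mid d$, we give a necessary and sufficient condition for worst-case stability. When $k\nmid d$, the two conditions differ only in how $d/k$ is rounded.
2. We prove a new energy inequality for Top-$k$. It shows that long waits are always compensated by short ones.
3. Under Assumption 1, we prove convergence bounds whenever the sufficient condition holds. Whenever the necessary condition fails, we construct a divergent instance for every constant learning rate.

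## 2 Related Works

DCD-PSGD (Tang et al., 2018) compresses model differences without error feedback. DEFD-PSGD adds a discounted residual, a device that Wu et al. (2018) used in centralized training. Both decentralized analyses assume unbiased compression, with a bound on $\beta$ that shrinks with the spectral gap. CHOCO (Koloskova et al., 2019) allows biased compression by taking a small consensus step.

The closest sharp results describe a compressor through its relative error. For consensus with logarithmic quantizers, Carli et al. (2010) obtain the gap-free bound $(1+\lambda_n)/(3-\lambda_n)$ on that error. Berg Thomsen et al. (2025; 2026) give tight analyses of centralized error feedback over classes of contractive compressors. Section 4.2 shows that Top-$k$ is stable beyond the limit of such analyses.

Other work exploits Top-$k$ through assumptions on the gradient distribution (Shi et al., 2019) or on feature sparsity (Richtárik et al., 2023). We need neither assumption, and we know of no earlier exact stability criterion for Top-$k$ on networks.

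Our proof borrows several general ideas. Separating a nonlinearity from a linear system by a quadratic inequality follows Megretski and Rantzer (1997). Estimating energy between transmissions is common in sampled-data control (Liu and Fridman, 2012). Our accounting across waiting intervals resembles a dual potential in optimal transport. For $\gamma=1$ we use the virtual iterates of Stich et al. (2018).

## 3 Problem Formulation

**Objective Function.** There are $n\ge2$ nodes minimizing $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. Node $i$ can sample stochastic gradients of $f_i$.

**Decentralized Setting.** Throughout, $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We write
$$A=I-W,\qquad \mu=1-\lambda_n,\qquad \kappa=1-\lambda_2,\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top .$$

**Notation.** Local vectors are stacked as the rows of an $n\times d$ matrix, and a bar denotes the average row. The Euclidean or Frobenius norm is $|\cdot|$. For symmetric $Q$, possibly indefinite, put $|y|_Q^2=\langle y,Qy\rangle$. For a sequence, put $\|y\|_T^2=\sum_{t<T}|y_t|^2$. Finally,
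$$H_j=1+\gamma+\dots+\gamma^{j-1},\qquad H_0=0,\qquad m=\lceil d/k\rceil .$$

## 4 DEFD-PSGD with Top-k

### 4.1 The Algorithm

The operator $\mathrm{Top}_k$ selects exactly $k$ entries of largest magnitude in each row and sets the others to zero. Ties may be broken arbitrarily. Starting from $\Pi x_0=0$ and $e_0=0$, DEFD-PSGD uses gradients $g_t$ and a learning rate $\eta>0$ to compute
$$
\begin{aligned}
u_t&=-Ax_t-\eta g_t, & b_t&=u_t+\gamma e_t, & v_t&=\mathrm{Top}_k(b_t),\\
e_{t+1}&=b_t-v_t, & x_{t+1}&=x_t+v_t .
\end{aligned}\tag{1}
$$

**Definition 1.** The method is *stable* if there is $K<\infty$ such that, for all sequences $(g_t)$ and all $T$,
$$\|\Pi x\|_T+\|e\|_T\le K\eta\|g\|_T .$$

### 4.2 Convergence Analysis

Let $\chi=1-\mu H_m/2$. When $\chi>0$, the letters $c,C$ denote positive constants depending only on $\gamma,m,\chi$. Their values may change between lines.

**Theorem 1.** *Let $\gamma\in[0,1]$ and $1\le k\le d$.*

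1. *If $\mu H_{\lceil d/k\rceil}<2$, the method is stable with $K=C/\kappa$. For $\gamma=1$ one may take $K=20/(\chi\kappa)$.*
2. *If $\mu H_{\lfloor d/k\rfloor}\ge2$, the method is not stable.*

*In particular, when $k\mid d$, stability is equivalent to $\mu H_{d/k}<2$.*

The threshold has a simple origin. If all nodes transmit a coordinate together every $j$ rounds, its component along the eigenvalue $\mu$ of $A$ is multiplied by $1-\mu H_j$ in each cycle. The theorem says that no schedule generated by Top-$k$ loses stability before this cyclic one does.

The main work is the following inequality for a single node. Set
$$\delta=1-\gamma,\qquad \mu_*=2/H_m,\qquad \nu=\mu_*-\delta .$$

**Lemma 1.** *Let $b_0,\dots,b_{T-1}\in\mathbb R^d$ be arbitrary. With $e_0=z_0=0$, define*
$$v_t=\mathrm{Top}_k(b_t),\quad e_{t+1}=b_t-v_t,\quad p_t=b_t-e_t,\quad z_{t+1}=\gamma z_t+v_t .$$
*Then*
$$
\frac{1+\gamma}{\mu_*}\|p+\nu z\|_T^2+\|v\|_T^2+|e_T|^2
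\ge(1+\gamma)\nu\|z\|_T^2+(1+\gamma^m)|z_T+e_T|^2 .\tag{2}
$$

To pass from stability to optimization, we use the following conditions.

**Assumption 1.**

- *Smoothness.* Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.
- *Bounded variance.* Given the past, the stochastic gradients are unbiased and independent across nodes. Each has variance at most $\sigma^2$.
- *Bounded gradient divergence.* For every $x$, $\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\epsilon^2$.

Put $\Delta=\frac1n\sum_i(f_i(\bar x_0)-\inf f_i)$. We measure stationarity and agreement together by
$$\mathcal G_t=|\nabla f(\bar x_t)|^2+\frac{L^2}{n}|\Pi x_t|^2 .$$

**Theorem 2.** *Under Assumption 1, suppose that $\mu H_{\lceil d/k\rceil}<2$ and $\eta L\le c\kappa$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal G_t\le
\begin{cases}
C\left(\dfrac{\Delta}{\eta T}+\sigma^2+\dfrac{\eta^2L^2\epsilon^2}{\kappa^2}\right), & \gamma<1,\\[3mm]
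C\left(\dfrac{\Delta}{\eta T}+\dfrac{\eta L\sigma^2}{n}+\dfrac{\eta^2L^2(\sigma^2+\epsilon^2)}{\kappa^2}\right), & \gamma=1 .
\end{cases}
$$

For $\gamma=1$, tuning $\eta$ gives the leading rate $O(\sigma/\sqrt{nT})$. For $\gamma<1$ and $k<d$, Section 5.2 shows that a noise floor cannot be avoided. The next theorem shows that a smaller learning rate cannot enlarge the range.

**Theorem 3.** *Suppose that $\mu H_{\lfloor d/k\rfloor}\ge2$. For any $\eta,L,\sigma>0$, there is an instance satisfying Assumption 1, with $f_i(x)=\frac L2|x|^2$ for all $i$, on which $|\Pi x_t|$ grows exponentially with positive probability. In particular, $\mathbb E\,\mathcal G_t$ grows exponentially.*

**The upper bound on $\gamma$.** Letting the compression ratio grow gives a rule that depends only on the network.

**Corollary 1.** *The method is stable for all pairs $k\le d$ if and only if $\gamma\le(1+\lambda_n)/2$.*

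*Proof.* The condition is $\mu\le2(1-\gamma)$. For $\gamma>0$ it gives $\mu H_m\le2(1-\gamma^m)<2$. For $\gamma=0$ we have $\mu H_m=\mu<2$. If the condition fails, then $\mu H_j>2$ for large $j$. ∎

Table 1: Critical discounts, rounded to two decimals.

| $\lambda_n$ | Top-20% | Top-10% | All sparsity levels |
|---|---|---|---|
| $-1/2$ | 0.25 | 0.25 | 0.25 |
| $0$ | 0.52 | 0.50 | 0.50 |
| $1/2$ | 0.89 | 0.77 | 0.75 |

**Comparison with analyses based on $\beta$.** The compressor $\mathcal C(b)=(1+\sqrt\beta)b$ has relative squared error $\beta$. Along the eigenvalue $\mu$, its iteration matrix for $(x,e)$ has trace $1-\mu(1+\sqrt\beta)-\gamma\sqrt\beta$ and determinant $-\gamma\sqrt\beta$. It therefore has an eigenvalue below $-1$ whenever
$$\mu(1+\sqrt\beta)>2(1-\gamma\sqrt\beta).$$
An argument based only on $\beta$ thus needs $\gamma\le\lambda_n$ to cover every compression level. Top-$k$ permits $\gamma\le(1+\lambda_n)/2$. For $\gamma=1$ and $k/d\to0$, Top-$k$ permits a value of $\mu$ that is asymptotically four times as large.

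**Comparison with CHOCO.** CHOCO-Gossip with consensus step $\gamma'\in(0,1]$ is recursion (1) with $\gamma=1$ and $A$ replaced by $\gamma'A$. Here $x_t$ is its public copy. For $k\mid d$, it is therefore stable with Top-$k$ exactly when
$$\gamma'<\frac{2k}{d(1-\lambda_n)} .$$
When $\mu$ is of constant order, the step prescribed by Koloskova et al. (2019) is smaller by a factor of the order of the squared spectral gap.

## 5 Examples

### 5.1 Divergence outside the Range

We prove Theorem 1(2) and Theorem 3 with one construction.

- For Theorem 1(2), put $\mu'=\mu$ and $g_t=\xi_t$. Let $j$ be minimal with $\mu'H_j\ge2$.
- For Theorem 3, put $\mu'=\mu+\eta L$ and $g_t=Lx_t+\xi_t$. Let $j$ be minimal with $\mu'H_j>2$.

In both cases $jk\le d$, $\mu'H_{j-1}\le2$ and $H_{j-1}<H_j$. Define
$$R=(\mu'H_j-1)^{1/j}\ge1,\qquad \alpha_t=(-1)^{\lfloor t/j\rfloor}R^t .$$
If $j\ge2$, put $q=H_j/H_{j-1}>1$. Then $R^j\le2q-1<q^2\le q^j$, so $R<q$. The ratios $H_{i+1}/H_i$ decrease with $i$. Hence
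$$H_jR^{-j}>H_iR^{-i}\qquad(1\le i<j).\tag{3}$$

Let $\varphi$ be a unit vector with $A\varphi=\mu\varphi$. Choose $j$ disjoint blocks of $k$ coordinates, with indicator row vectors $I_i$ indexed modulo $j$. Start at $x_0=0$. For $t<j$, choose $\xi_t$ so that $b_t=\alpha_t\varphi I_t$. Then choose $\xi_j$ so that the following holds at $t=j$:
$$
x_t=\varphi\sum_{i=1}^j\alpha_{t-i}I_{t-i},\qquad
b_t=-\mu'\varphi\sum_{i=1}^jH_i\alpha_{t-i}I_{t-i}.\tag{4}
$$
Set $\xi_t=0$ for $t>j$.

If (4) holds at time $t$, then by (3) every nonzero row transmits block $t-j$. The identities $(1-\mu'H_j)\alpha_{t-j}=\alpha_t$ and $1+\gamma H_i=H_{i+1}$ give (4) at time $t+1$. Thus $|\Pi x_t|\ge R^{t-1}$ for all $t\ge j$, although only finitely many $\xi_t$ are nonzero. This proves Theorem 1(2).

For Theorem 3 we have $R>1$, and it remains to realize the $\xi_t$ as sampling noise. Let $\Psi:\mathbb R^d\to\mathbb R^d$ be smooth, compactly supported, and equal to the identity on the unit ball. Give node $i$ the sample loss
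$$\tfrac L2|x|^2+\langle\xi,\Psi(x)\rangle,\qquad \xi\text{ uniform on }\{0,\pm s\xi_0^i,\dots,\pm s\xi_j^i\}.$$
For small $s>0$, the variance is at most $\sigma^2$. Also, the trajectory above, scaled by $s$, stays inside the unit ball through round $j$.

Nodes with $\varphi_i=0$ have no noise. On the scaled trajectory, all other nodes leave the support of $\Psi$ permanently after finitely many rounds. Following this trajectory therefore requires only finitely many prescribed samples, an event of positive probability. ∎

### 5.2 The Noise Floor for $\gamma<1$

Take two nodes, $W=\frac12\mathbf 1\mathbf 1^\top$, and $f_1(x)=f_2(x)=\frac L2\sum_{i>k}x_i^2$. Put $s=\sigma/(2\sqrt k)$. On the first $k$ coordinates, add independent symmetric noise $\pm2s$ at node 1 and $\pm s$ at node 2. Initialize every other coordinate at $(1-\gamma)s/(3L)$.

As long as the first $k$ coordinates are transmitted, they satisfy $b_t=\eta(A\xi_{t-1}-\xi_t)$, with $\xi_{-1}=0$. For $t\ge1$, these entries of $A\xi_{t-1}$ have magnitude $s/2$ or $3s/2$. Hence the corresponding entries of $b_t$ always have magnitude at least $\eta s/2$. All other entries have magnitude at most $\eta s/3$.

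By induction, the other coordinates never move. For every $t$ and $\eta$,
$$|\nabla f(\bar x_t)|^2=\frac{(1-\gamma)^2(d-k)}{36k}\,\sigma^2 .$$

## 6 Conclusion

When $k\mid d$, a single inequality decides whether discounted error feedback is stable with Top-$k$. It depends on the network only through the smallest eigenvalue. The criterion concerns the worst case, so particular training runs may succeed outside it. We have not located the exact threshold for $k\nmid d$ or optimized the constants in Theorem 2.

## References

Anonymous. Compressed decentralized learning with error-feedback under data heterogeneity. Manuscript under double-blind review, n.d.

D. Berg Thomsen, A. Taylor, and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

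R. Carli, F. Bullo, and S. Zampieri. Quantized average consensus via dynamic coding/decoding schemes. *International Journal of Robust and Nonlinear Control*, 2010.

A. Koloskova, S. Stich, and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.

K. Liu and E. Fridman. Wirtinger's inequality and Lyapunov-based sampled-data stabilization. *Automatica*, 2012.

A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 1997.

P. Richtárik, E. Gasanov, and K. Burlachenko. Error feedback shines when features are rare. arXiv:2305.15264, 2023.

S. Shi, X. Chu, K. C. Cheung, and S. See. Understanding Top-k sparsification in distributed deep learning. arXiv:1911.08772, 2019.

S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu. Communication compression for decentralized training. *NeurIPS*, 2018.

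J. Wu, W. Huang, J. Huang, and T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.

# Appendix

## A Proof of Lemma 1

We split (2) into contributions from the waiting intervals of individual coordinates. Intervals of at most $m$ rounds have a surplus. Longer intervals may have a deficit, but the Top-$k$ rule limits it. A counting argument then balances the two.

For fixed $(b_t)$, both sides of (2) are continuous in $\gamma$, so we may assume $0<\gamma<1$. Put
$$\ell=\ln(1/\gamma),\qquad M=m\ell,\qquad r=\tanh\frac M2=\frac{1-\gamma^m}{1+\gamma^m},\qquad h(x)=1-e^{-x}.$$
Then $\nu=\delta/r$. For $0<\tau\le M$, let $a=\tanh(\tau/2)\le r$. Since $h(\tau)=2a/(1+a)$ and $\tau\le\sinh\tau=2a/(1-a^2)$,
$$
\frac{2a}{\tau}-1+r\ge r-a^2>0,\qquad \frac{h(\tau)}{\tau}\ge1-a\ge1-r.\tag{A.1}
$$

A *path* on $[s,s']$ is a real Lipschitz function $\phi$ with $\phi(s)=0$. Given a function $\omega(x)=\alpha e^{-x}$, $\alpha\in\mathbb R$, define
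$$
E(\phi,\omega)=\int_s^{s'}\!\big[(\phi'-\omega)^2-(1-r)\omega^2\big]+2\omega(s')\phi(s')-\frac{1-r}{2r}\phi(s')^2 .\tag{A.2}
$$
Integration by parts gives
$$
E(\phi,\omega)=\int_s^{s'}\!\big[\phi'^2-2\omega\phi+r\omega^2\big]-\frac{1-r}{2r}\phi(s')^2 .\tag{A.3}
$$

Suppose that $\phi$ has increment $y$ on a cell $[u,w]$. By Cauchy–Schwarz, this cell contributes at least
$$
J=\frac{\big(y-\int_u^w\omega\big)^2}{w-u}-(1-r)\int_u^w\omega^2\tag{A.4}
$$
to the integral in (A.2). Equality holds exactly when $\phi'-\omega$ equals the constant $S=(y-\int_u^w\omega)/(w-u)$. With $y,w,\omega$ fixed and $B=\omega(u)$,
$$
\partial_uJ=(B+S)^2-rB^2 .\tag{A.5}
$$

### A.1 Short Intervals

**Lemma 2.** *If $\tau=s'-s\le M$, then*
$$E(\phi,\omega)\ge(1-r)\,\phi(s')^2\int_\tau^M\frac{dx}{h(x)^2}.$$

*Proof.* Put $y=\phi(s')$, $B=\omega(s)$ and $\xi=y-Bh(\tau)$. Apply (A.4) to the whole interval. Using $1-e^{-2\tau}=h(\tau)^2/a$ and $e^{-\tau}=h(\tau)(1-a)/(2a)$, we get
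$$
E\ge\frac1{2a}\left[\Big(\frac{2a}\tau-1+r\Big)\xi^2-2(r-a)\xi y+\frac{(1+r)(r-a)}r\,y^2\right].
$$
By (A.1), the minimum over $\xi$ exists. It equals $y^2\Phi(\tau)$ for a smooth function $\Phi$ with $\Phi(M)=0$.

For $y=1$, the minimizer satisfies $0\le\xi\le(r-a)/(r-a^2)$. With $X=1-\xi=Bh(\tau)$, this implies $X>0$ and
$$a(1-a)\xi\le(r-a)X.$$
Differentiate the minimum using (A.5), with $S=\xi/\tau$. By (A.1),
$$-h(\tau)^2\Phi'(\tau)\ge(1-r)X^2+2(1-a)X\xi+(1-a)^2\xi^2 .$$
Subtracting $1-r=(1-r)(X+\xi)^2$ from the right side leaves at least
$$\xi\,[\,2(r-a)X-a(1-a)\xi\,]\ge0 .$$
Thus $-\Phi'\ge(1-r)/h^2$. Integrate from $\tau$ to $M$. ∎

### A.2 Long Intervals

Call the elements of $\ell\mathbb Z$ *grid points*. Given numbers $\theta_w\ge0$ at grid points, define
$$
\Theta(u)=\min\left\{\frac{\theta_w}{h(w-u)}:\ w\in\ell\mathbb Z,\ u<w\le u+M\right\}.\tag{A.6}
$$

**Lemma 3.** *Let $m\ge2$, and let $s,s'$ be grid points with $s'-s>M$. If $|\phi(w)|\le\theta_w$ at every grid point in $(s,s')$, then*
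$$E(\phi,\omega)\ge-(1-r)\int_s^{s'-M}\Theta(u)^2\,du .$$

*Proof.* For $u\in[s,s'-M]$, let $V(u)$ be the infimum of $E(\psi,\omega)$ over all $\omega$ and all paths $\psi$ on $[u,s']$ satisfying
$$\psi(s')=|\phi(s')|,\qquad |\psi(w)|\le\theta_w\ \text{ at interior grid points}.$$
By (A.3), replacing a path and $\omega$ by their absolute values does not increase $E$. Hence $V(s)\le E(\phi,\omega)$. Lemma 2 gives $V(s'-M)\ge0$. It remains to bound the increase of $V$.

*Step 1: regularity.* The grid divides $[u,s']$ into at least two cells. By (A.4), we may minimize over just $\alpha$ and the grid values of $\psi$. These values lie in a compact box.

On a cell of length $\tau\le\ell$, the part of (A.4) that is quadratic in $\alpha$ equals $(2a/\tau-1+r)\int\omega^2$. Its coefficient is positive by (A.1). Consequently, the first cell, with length $\tau_1$ and increment $y_1$, contributes at least $y_1^2/\tau_1-2|\omega(u)y_1|$. The last cell has fixed length. Therefore
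$$E\ge c_1\alpha^2-c_2+y_1^2/\tau_1,$$
where $c_1>0$ and $c_2$ do not depend on $u$. Taking $\alpha=0$ and zero interior grid values shows that $V(u)\le\phi(s')^2/\ell$.

It follows that minimizers exist, their values of $\alpha$ are uniformly bounded, and $y_1^2=O(\tau_1)$. By compactness, $V$ is continuous on each half-open grid interval $[w,w+\ell)$.

As $u$ increases to a grid point $w$, we have $y_1\to0$, so the first cell's contribution has nonnegative lower limit. Along a subsequence, the remaining variables converge to an admissible choice for $V(w)$. Thus
$$V(w)\le\liminf_{u\uparrow w}V(u).\tag{A.7}$$

*Step 2: the shape of a minimizer.* Fix $u<s'-M$, and choose a minimizer with $\psi\ge0$ and $B=\omega(u)\ge0$. On successive cells, $\psi'-\omega$ takes constant values $S_1,S_2,\dots$.

These values are nondecreasing. To see this, consider the grid point $w$ between cells $i$ and $i+1$. If $\psi(w)>0$, its value may be lowered, so optimality gives $2(S_i-S_{i+1})\le0$. If $\psi(w)=0$, then $\psi'(w-)\le0\le\psi'(w+)$, with the same conclusion.

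Writing $S=S_1$, we obtain
$$
\psi(x)\ge Bh(x-u)+S(x-u),\qquad B+S=\psi'(u+)\ge0 .\tag{A.8}
$$
Optimality in $\alpha$, applied to (A.3), gives
$$\int_u^{s'}\psi(x)e^{-(x-u)}dx=rB\int_u^{s'}e^{-2(x-u)}dx .$$
On the other hand,
$$\int_u^{s'}h(x-u)e^{-(x-u)}dx=\tanh\frac{s'-u}2\int_u^{s'}e^{-2(x-u)}dx .$$
Since $\tanh\frac{s'-u}2\ge r$, these identities and (A.8) force $S\le0$.

*Step 3: moving the left endpoint.* Evaluate (A.8) at the grid points in $(u,u+M]$. Using $S\le0$ and (A.1), we find $\Theta(u)\ge B+S/(1-r)$. Hence
$$0\le B+S\le rB+(1-r)\Theta(u).$$
Convexity of the square gives $(B+S)^2-rB^2\le(1-r)\Theta(u)^2$.

Now move $u$ to the right while keeping $\omega$ and the grid values fixed. By (A.5), the upper right derivative of $V$ is at most $(1-r)\Theta(u)^2$. The function $\Theta$ is continuous and bounded on each half-open grid interval. Integrating on these intervals and using (A.7) yields
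$$V(s'-M)-V(s)\le(1-r)\int_s^{s'-M}\Theta^2 .\qquad∎$$

### A.3 Summing over the Intervals

Place round $t$ at the grid point $(t+1)\ell$. For each coordinate, cut $[0,T\ell]$ at the points where that coordinate is selected. This gives a collection of intervals $[s,s']$. Exactly $k$ of them end at each interior grid point, and $d$ end at $T\ell$.

Consider an interval containing $j$ rounds. Let $y_1,\dots,y_j$ be the corresponding entries of $b$, and set $y_0=0$. Let $\zeta$ be the entry of $z$ in its first round. In its $i$th round, the entries of $p$ and $z$ are $y_i-y_{i-1}$ and $\gamma^{i-1}\zeta$. Assign to the interval the quantity
$$
\frac{1+\gamma}{\mu_*}\sum_{i=1}^j(y_i-y_{i-1}+\nu\gamma^{i-1}\zeta)^2
+y_j^2-\frac{1-\gamma^{2j}}r\zeta^2
-\frac2{1+r}\big[(\gamma^j\zeta+y_j)^2-\zeta^2\big].\tag{A.9}
$$
The last brackets telescope to $|z_T+e_T|^2$, and $2/(1+r)=1+\gamma^m$. The terms $y_j^2$ sum to $\|v\|_T^2+|e_T|^2$. Thus (A.9), summed over all intervals, is the left side of (2) minus its right side.

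Put $\omega(x)=-(\zeta/r)e^{-(x-s)}$. Let $\phi(s+i\ell)=y_i$, with $\phi'-\omega$ constant on each cell. The sum of squares in (A.9) equals $\ell\int(\phi'-\omega)^2$. Expanding the remaining terms of (A.9) shows that they equal
$$\frac{2r}{1+r}\left(E(\phi,\omega)-\int(\phi'-\omega)^2\right).$$
Since $\ell\ge2(1-\gamma)/(1+\gamma)$,
$$\frac{(1+\gamma)\ell}{\mu_*}\ge1-\gamma^m=\frac{2r}{1+r}.$$
So (A.9) is at least $\frac{2r}{1+r}E(\phi,\omega)$. It suffices to show that these energies have a nonnegative sum.

At an interior grid point $w$, let $\theta_w$ be the $k$th largest magnitude in that round's vector $b$. Intervals ending at $w$ have $|\phi(w)|\ge\theta_w$. Intervals continuing through $w$ have $|\phi(w)|\le\theta_w$. Define $\Theta$ by (A.6) on $[0,T\ell-M)$, and set it to zero elsewhere. We claim that every interval satisfies
$$
E(\phi,\omega)\ge(1-r)\int_{s'-M}^{s}\Theta(u)^2\,du,\tag{A.10}
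$$
where the integral is oriented.

If $s'-s>M$, then necessarily $m\ge2$, and the claim is Lemma 3. Otherwise, take $u\in(s'-M,s)$. Either $\Theta(u)=0$, or $s'$ is an interior grid point appearing in (A.6). In both cases $\Theta(u)\le|\phi(s')|/h(s'-u)$, so the claim follows from Lemma 2.

Now sum (A.10) over all intervals. At a nongrid point $u\in(0,T\ell-M)$, the coefficient of $(1-r)\Theta(u)^2$ is
$$\#\{s>u\}-\#\{s'>u+M\}=\#\{u<s'\le u+M\}-d=km-d\ge0 .$$
The first equality holds because exactly $d$ intervals contain $u$. This proves Lemma 1. ∎

## B Proof of Theorem 1(1)

We apply Lemma 1 to every row and sum, and we drop the subscript $T$ from sequence norms. Since $|b_t|^2\le m|v_t|^2$,
$$
\|e\|,\ |e_T|\le\|b\|\le\sqrt m\,\|v\|,\qquad \|u\|,\ \|p\|\le2\sqrt m\,\|v\|.\tag{B.1}
$$

### B.1 The Case $\gamma<1$

Here we also have $\|z\|,|z_T|\le\|v\|/\delta$. Put
$$N=\mu_*I-A\succeq0,\qquad Q=\delta I-A=N-\nu I .$$
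Define $\hat g_0=0$ and $\hat g_{t+1}=\gamma\hat g_t+\delta g_t$. Let $G=\|g-\hat g\|+|g_{T-1}|$. Since $\hat g_{t+1}=g_t-\gamma(g_t-\hat g_t)$, we have $|\hat g_T|\le G$.

The recursions imply
$$e_{t+1}+z_{t+1}=\gamma(e_t+z_t)+u_t,\qquad x_{t+1}-z_{t+1}=\gamma(x_t-z_t)+\delta x_t .$$
Induction, followed by the identity $p_t=u_t-\delta e_t$, gives
$$
\delta e_t=-Ax_t-Qz_t-\eta\hat g_t,\qquad p_t+\nu z_t=Nz_t-\eta(g_t-\hat g_t).\tag{B.2}
$$

Take the inner product of the first identity at time $t+1$ with $2v_t$. We have $\langle v_t,e_{t+1}\rangle=0$ and
$$
\begin{aligned}
2\langle v_t,Ax_{t+1}\rangle&=|x_{t+1}|_A^2-|x_t|_A^2+|v_t|_A^2,\\
2\langle v_t,Qz_{t+1}\rangle&=|z_{t+1}|_Q^2-\gamma^2|z_t|_Q^2+|v_t|_Q^2 .
\end{aligned}
$$
Summing over $t<T$ yields
$$
\mathcal R:=-2\eta\sum_{t<T}\langle v_t,\hat g_{t+1}\rangle
=|x_T|_A^2+|z_T|_Q^2+(1-\gamma^2)\sum_{t<T}|z_t|_Q^2+\delta\|v\|^2.\tag{B.3}
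$$

To bound the terminal terms, use the identities
$$
\begin{aligned}
|x|_A^2+|z|_N^2&=\big(|Ax+Nz|^2+|x-z|_{AN}^2\big)/\mu_*,\\
|\nu z-\delta e|^2/\mu_*-\nu|z|^2&=\delta|e|^2-(\delta\nu/\mu_*)|z+e|^2 .
\end{aligned}
$$
Here $AN\succeq0$ and $\nu/\mu_*=(1+\gamma^m)/2$. By (B.2), $Ax_T+Nz_T=\nu z_T-\delta e_T-\eta\hat g_T$. With $P=\frac\delta2(1+\gamma^m)|z_T+e_T|^2$, it follows that
$$
|x_T|_A^2+|z_T|_Q^2\ge\delta|e_T|^2-P-C\eta G\|v\|.\tag{B.4}
$$

Let $Z=(1-\gamma^2)\sum_{t<T}|z_t|_A^2$. Since $N-N^2/\mu_*=AN/\mu_*\succeq\chi A$, the second identity in (B.2) gives
$$
(1-\gamma^2)\sum_{t<T}|z_t|_Q^2\ge\delta(1+\gamma)\left(\frac{\|p+\nu z\|^2}{\mu_*}-\nu\|z\|^2\right)+\chi Z-C\eta G\|v\|.
$$
Insert this bound and (B.4) into (B.3), and apply Lemma 1. The result is
$$\mathcal R\ge P+\chi Z-C\eta G\|v\|.$$
Using only (B.4) and $Q\succeq-A$ in (B.3) gives instead
$$\mathcal R\ge\delta\|v\|^2-Z-P-C\eta G\|v\|.$$

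Add $\chi\le1$ times the second inequality to the first. Replacing $\hat g_{t+1}$ by $g_t$ in $\mathcal R$ costs at most $2\eta G\|v\|$. Young's inequality then gives
$$
c\|v\|^2\le-\eta\sum_{t<T}\langle v_t,g_t\rangle+C\eta^2G^2.\tag{B.5}
$$
Since $G\le3\|g\|$, this implies $\|v\|\le C\eta\|g\|$. The theorem follows from (B.1) and $\kappa\|\Pi x\|\le\|Ax\|\le\|u\|+\eta\|g\|$.

### B.2 The Case $\gamma=1$

Now $p=u$ and $\nu=\mu_*=2/m$. Telescoping gives
$$
U:=\|v\|^2+|e_T|^2=\sum_{t<T}\big(2\langle e_t,u_t\rangle+|u_t|^2\big),\qquad
|z_T+e_T|^2=2\sum_{t<T}\langle z_t,u_t\rangle+U .
$$
Lemma 1 therefore reduces to $U\le m\|u\|^2$. By (B.1), $\|e\|\le m\|u\|$.

Put $X^2=\sum_{t<T}|x_t|_A^2$ and $\Gamma=\eta\|g\|$. The sequence $x_t+e_t$ has increments $u_t$, and $|u_t-\Pi u_t|\le\eta|g_t|$. Hence
$$0\le|\Pi(x_T+e_T)|^2\le-2X^2+m\|u\|^2+2\Gamma\big(\|\Pi x\|+\|e\|\big).$$
Use $\|u\|\le\sqrt\mu X+\Gamma$, $\|\Pi x\|\le X/\sqrt\kappa$ and $\kappa\le\mu<2/m$. These give
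$$2\chi X^2\le10X\Gamma/\sqrt\kappa+6\Gamma^2/\kappa .$$
Thus $X\le6\Gamma/(\chi\sqrt\kappa)$. It follows that $\|\Pi x\|\le6\Gamma/(\chi\kappa)$ and $\|e\|\le14\Gamma/(\chi\kappa)$. ∎

## C Proof of Theorem 2

Let $F(x)=\sum_i(f_i(x^i)-\inf f_i)$, and write $g_t=\nabla F(x_t)+\xi_t$. Then $F(x_0)=n\Delta$, $|\nabla F|^2\le2LF$, and $\mathbb E\|\xi\|^2\le nT\sigma^2$.

**The case $\gamma<1$.** We have $g_{t+1}-\hat g_{t+1}=g_{t+1}-g_t+\gamma(g_t-\hat g_t)$. By smoothness, the quantity $G$ in (B.5) therefore satisfies
$$G\le C\big(|\nabla F(x_0)|+|\nabla F(x_T)|+L\|v\|+\|\xi\|\big).$$
Smoothness also gives
$$-\sum_{t<T}\langle v_t,g_t\rangle\le F(x_0)-F(x_T)+\tfrac L2\|v\|^2+\|v\|\|\xi\|.$$
Insert both bounds into (B.5). For small $\eta L$, the coefficient of $F(x_T)$ is nonpositive and the terms in $\|v\|^2$ can be absorbed. Thus $\|v\|^2\le C(\eta n\Delta+\eta^2\|\xi\|^2)$.

Put $y_t=Ax_t+\eta\nabla F(x_t)=-u_t-\eta\xi_t$. By (B.1),
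$$\mathbb E\|y\|^2\le Cn(\eta\Delta+\eta^2T\sigma^2).$$
Projecting $y_t$ with $\Pi$ and with $I-\Pi$ gives, respectively,
$$
\kappa|\Pi x_t|\le|y_t|+\eta\sqrt n\,\epsilon+\eta L|\Pi x_t|,\qquad
\sqrt n\,|\nabla f(\bar x_t)|\le|y_t|/\eta+L|\Pi x_t|.
$$
For $\eta L\le\kappa/2$, we conclude that
$$\mathcal G_t\le C\left(\frac{|y_t|^2}{n\eta^2}+\frac{\eta^2L^2\epsilon^2}{\kappa^2}\right).$$
Averaging proves the first bound.

**The case $\gamma=1$.** The point $w_t=\bar x_t+\bar e_t$ satisfies $w_{t+1}=w_t-\eta\bar g_t$. Put $D_t=|\Pi x_t|^2+|e_t|^2$, so that $\sum_i|x_t^i-w_t|^2\le D_t$. For $\eta L\le1$, smoothness and independence give
$$
\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\frac\eta2\mathbb E|\nabla f(w_t)|^2+\frac{\eta L^2}{2n}\mathbb ED_t+\frac{\eta^2L\sigma^2}{2n}.
$$
Also $\mathcal G_t\le2|\nabla f(w_t)|^2+2L^2D_t/n$. Writing $\mathcal S=\sum_{t<T}\mathbb E\,\mathcal G_t$, we obtain
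$$\mathcal S\le\frac{4\Delta}\eta+\frac{2\eta LT\sigma^2}n+\frac{4L^2}n\sum_{t<T}\mathbb ED_t .$$
By Theorem 1 with $K=20/(\chi\kappa)$, and by Assumption 1,
$$\sum_{t<T}\mathbb ED_t\le K^2\eta^2\,\mathbb E\|g\|^2\le K^2\eta^2n\,(T\sigma^2+3T\epsilon^2+3\mathcal S).$$
If $K\eta L\le1/5$, the resulting coefficient of $\mathcal S$ on the right is below $1/2$. Absorbing it and dividing by $T$ proves the second bound. ∎
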